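# A three-ball criterion for nonexpansive retracts in smooth, strictly convex and reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K$ be a closed convex subset of a smooth, strictly convex and reflexive real Banach space. It is proved that a nonempty closed set $C\subset K$ is a nonexpansive retract of $K$ if and only if any three closed balls of equal radius, centred in $C$, which meet in $K$ also meet in $C$. The same condition characterizes the nonempty fixed point sets of nonexpansive self-mappings of $K$. It holds exactly when $C$ is convex and every tangent cone of $C$ is a sunny generalized nonexpansive retract of the corresponding tangent cone of $K$. Smoothness is necessary in the following sense: for a strictly convex and reflexive space $E$, the criterion is valid in $L_2([0,1];E)$ if and only if $E$ is smooth.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and duality mapping $J$, and let $K\subset E$ be closed and convex. A set $C\subset K$ is a nonexpansive retract of $K$ if some nonexpansive mapping of $K$ onto $C$ fixes every point of $C$. A basic problem of fixed point theory is to recognize these sets. In a Hilbert space they are the nonempty closed convex subsets of $K$. In every other space of dimension at least three, some plane is not a nonexpansive retract of the space (see [13, 20]). For this reason, convergence theorems in Banach spaces often include the existence of a retraction among their hypotheses.

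Ibaraki and Takahashi [11] introduced a substitute, the sunny generalized nonexpansive retraction. In a smooth, strictly convex and reflexive space, Kohsaka and Takahashi [16] showed that a nonempty closed set $C$ admits such a retraction exactly when $JC$ is closed and convex. Both kinds of retraction appear in the monotone hybrid algorithm of Aibinu [1]. Its iterates are defined by sunny generalized nonexpansive retractions, while its limit is described by a sunny nonexpansive retraction of $K$ onto the solution set. The two notions agree in Hilbert spaces but differ in general. This raises two questions. How are they related? Do nonexpansive retracts also have a test which involves only a few points at a time?

For linear subspaces of smooth, strictly convex and reflexive spaces, the answers are classical. Calvert [6] proved that a closed subspace $C$ is the range of a projection of norm one exactly when $JC$ is a subspace. Together with Lima's work [18] on intersections of balls and Hahn–Banach extensions, this gives a three-ball test for subspaces, with arbitrary radii. Honda, Takahashi and Yao [10] showed that a closed convex cone which is a nonexpansive retract of $E$ is a sunny generalized nonexpansive retract, and they obtained a criterion for half-spaces.

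For general sets, Bruck [4, 5] connected nonexpansive retracts with sunny retractions and fixed point sets, and Gruber [9] studied the finite-dimensional case. The closest earlier work is that of Beauzamy and Maurey [3] and Beauzamy [2]. In the same class of spaces, and for $K=E$, it identifies nonexpansive retracts with *optimal* sets. Optimality is a condition on the distances to all points of $C$ at once. Extensions to certain nonsmooth spaces are given in [7, 17]. A reduction from many balls to a fixed number is known in a different setting, that of pairwise intersecting balls, where four balls suffice (see [19, 21]).

This paper answers both questions for every nonempty closed subset $C$ of every closed convex set $K$ in a smooth, strictly convex and reflexive space (Theorem 3.4). Three balls of equal radius suffice. Equivalently, $C$ must be stable under one operation on three points, such as the barycentre relative to $K$. The two kinds of retraction are related through tangent cones. For $K=E$ and weakly closed $C$, strict convexity can be dropped if the norm is Fréchet differentiable and arbitrary radii are allowed (Theorem 3.7). If $E$ is not smooth, no fixed number of balls suffices in $L_2([0,1];E)$ (Theorem 3.8).

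## 2. Preliminaries

All spaces are real. Weak convergence is denoted by $\rightharpoonup$, and $t_+=\max\{t,0\}$. A Gâteaux differentiable convex function $G$ is minimized over a convex set $D$ at $z\in D$ exactly when $\langle x-z,G'(z)\rangle\ge0$ for all $x\in D$. In a reflexive space, a continuous coercive convex function attains its minimum on every nonempty weakly closed set.

**Definition 2.1.** Duality mapping: Let $E$ be smooth. For $x\in E$, $Jx$ is the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is the Gâteaux derivative of $\frac12\|\cdot\|^2$ at $x$. Put
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2 .$$
If $E$ is also strictly convex and reflexive, then $J$ is strictly monotone, and the Gâteaux derivative of $\frac12\|\cdot\|^2$ on $E^*$ at $Jx$ is $x$.

**Definition 2.2.** Nonexpansive mappings: Let $F(T)$ denote the fixed point set of $T$. The mapping $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$ in its domain. It is quasi-nonexpansive if $F(T)\ne\emptyset$ and this inequality holds whenever $y\in F(T)$. It is generalized nonexpansive if $F(T)\neq\emptyset$ and $\varphi(Tx,y)\le\varphi(x,y)$ whenever $y\in F(T)$. The order of the arguments of $\varphi$ is that of [11, 16]; the definition in [1] has the opposite order.

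**Definition 2.3.** Retraction: A mapping $R:K\to C$, where $C\subset K$, is a retraction if it fixes every point of $C$. It is sunny if $R(Rx+\lambda(x-Rx))=Rx$ whenever $\lambda\ge0$ and $Rx+\lambda(x-Rx)\in K$.

**Definition 2.4.** Tangent cone: For a convex set $D$ and $z\in D$, the tangent cone $D_z$ is the closure of $\bigcup_{\lambda>0}\lambda(D-z)$. For a closed convex cone $S$ and $f\in E^*$, put
$$\sigma_S(f)=\sup\{\langle w,f\rangle: w\in S,\ \|w\|\le1\}.$$
This function is sublinear and weakly lower semicontinuous, and $0\le\sigma_S(f)\le\|f\|$.

**Definition 2.5.** Ball property: A set $C\subset K$ has the $n$-ball property in $K$ if any $n$ closed balls, centred in $C$, which have a common point in $K$ have a common point in $C$. The radii are arbitrary, and repeated balls are allowed.

**Definition 2.6.** Centres: Fix $p\in(1,\infty]$. For $\mathbf a=(a_1,a_2,a_3)\in E^3$ and $D\subset E$, put
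$$d(u,\mathbf a)=\Big(\sum_{i=1}^3\|u-a_i\|^p\Big)^{1/p},\qquad \rho_D(\mathbf a)=\inf_{u\in D}d(u,\mathbf a),$$
with $d(u,\mathbf a)=\max_i\|u-a_i\|$ if $p=\infty$. Let $E$ be strictly convex and reflexive, and let $K$ be nonempty, closed and convex. Then $d(\cdot,\mathbf a)^p$ is strictly convex for $p<\infty$, and $d(\cdot,\mathbf a)^2$ is strictly convex for $p=\infty$. Hence $d(\cdot,\mathbf a)$ has a unique minimizer over $K$, called the $p$-centre of $\mathbf a$ in $K$. It is the relative barycentre for $p=2$ and the relative Chebyshev centre for $p=\infty$.

The next lemma is due to Ibaraki and Takahashi [11] for $S=E$. Their argument applies to convex domains.

**Lemma 2.7.** *Let $E$ be smooth and strictly convex, let $S\subset E$ be convex, and let $R$ be a retraction of $S$ onto $P\subset S$. Then $R$ is sunny and generalized nonexpansive if and only if*
$$\langle v-Rv,\,Jt-JRv\rangle\le0\qquad(v\in S,\ t\in P).\tag{2.1}$$

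*Proof.* If $R$ is sunny and generalized nonexpansive, then $\varphi(Rv,t)\le\varphi(Rv+\lambda(v-Rv),t)$ for $0\le\lambda\le1$. Differentiation at $\lambda=0$ gives (2.1).

Conversely, (2.1) and the identity
$$\varphi(v,t)=\varphi(v,Rv)+\varphi(Rv,t)+2\langle v-Rv,JRv-Jt\rangle$$
show that $R$ is generalized nonexpansive. By strict monotonicity of $J$, at most one point of $P$ can take the place of $Rv$ in (2.1). The inequality is preserved when $v-Rv$ is multiplied by $\lambda\ge0$, so $R$ is sunny. ∎

The following known results will be used.

**Lemma 2.8** ([16]). *A nonempty closed subset $P$ of a smooth, strictly convex and reflexive space $E$ is a sunny generalized nonexpansive retract of $E$ if and only if $JP$ is closed and convex.*

**Lemma 2.9** ([4]). *In a uniformly smooth space, every nonexpansive retract of a closed convex set $K$ is a sunny nonexpansive retract of $K$.*

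**Lemma 2.10** (Tietze–Nakajima theorem, see [15]). *A closed connected subset $C$ of a normed space is convex if each point of $C$ has a neighbourhood $U$ such that $C\cap U$ is convex.*

**Lemma 2.11** ([20]). *A nonzero finite-dimensional subspace which is a nonexpansive retract of a Banach space is the range of a linear projection of norm one.*

One elementary fact about weak limits is also needed.

**Lemma 2.12.** *Let $E$ be smooth. Suppose that $u_n\rightharpoonup u$, $Ju_n\rightharpoonup\xi$, $\|u_n\|\to r$ and $\langle u,\xi\rangle\ge r^2$. Then $\xi=Ju$ and $\|u\|=r$.*

*Proof.* Since $\|u\|\le r$ and $\|\xi\|\le r$, equality holds throughout $r^2\le\langle u,\xi\rangle\le\|u\|\|\xi\|\le r^2$. ∎

## 3. Main Results

The first two lemmas concern cones. The first turns a statement about three centres into a statement about sums of two values of $J$.

**Lemma 3.1.** *Let $E$ be smooth and reflexive, let $P\subset S$ be closed convex cones in $E$, and let $p\in(1,\infty]$. If $\rho_P(\mathbf a)=\rho_S(\mathbf a)$ for all $\mathbf a\in P^3$, then*
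$$\sigma_P(f)=\sigma_S(f)\qquad\text{for all } f\in JP+JP.\tag{3.1}$$

*Proof.* The case $P=\{0\}$ is trivial, so assume that $P\neq\{0\}$. Let $f\in JP+JP$.

*Case 1: $p<\infty$.* Let $J_p$ be the derivative of $\frac1p\|\cdot\|^p$, so that $J_px=\|x\|^{p-2}Jx$ and $J_p0=0$. Since $P$ is a cone, $f=J_py_1+J_py_2$ for some $y_1,y_2\in P$. Let $u$ minimize $g(x)=\frac1p\|x\|^p-\langle x,f\rangle$ over $P$, and put
$$\mathbf a=(0,\,u+y_1,\,u+y_2)\in P^3 .$$
The convex functions $g$ and $\frac1pd(\cdot,\mathbf a)^p$ have the same derivative $J_pu-f$ at $u$. Hence $u$ minimizes $d(\cdot,\mathbf a)$ over $P$, and by hypothesis over $S$. Consequently $u$ minimizes $g$ over $S$. The infimum of $g$ over a closed convex cone $D$ equals $-(1-\frac1p)\sigma_D(f)^{p/(p-1)}$, so (3.1) follows.

*Case 2: $p=\infty$.* Write $f=\alpha_1Jy_1+\alpha_2Jy_2$, with $\alpha_i\ge0$ and unit vectors $y_i\in P$. Fix $w\in S$ with $\|w\|<1$. Let $u$ maximize the weakly continuous function
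$$\theta(x)=\min_{i=1,2}\langle x-w,Jy_i\rangle$$
over $\{x\in P:\|x\|\le1\}$. It suffices to show that $\theta(u)\ge0$, since then $\langle w,f\rangle\le\langle u,f\rangle\le\sigma_P(f)$.

Suppose that $\theta(u)<0$. If the minimum defining $\theta(u)$ were attained at only one index $i$, then a small move of $u$ towards $y_i$ would increase $\theta$, because $\langle y_i-w,Jy_i\rangle>0$. Thus $\langle u-w,Jy_i\rangle=\theta(u)$ for both indices.

For small $s>0$, the point $w_s=u+s(w-u)\in S$ satisfies $\|w_s\|<1$ and
$$\|u+y_i-w_s\|=\|y_i+s(u-w)\|=1+s\theta(u)+o(s)<1\qquad(i=1,2).$$
Hence $\rho_S(0,u+y_1,u+y_2)<1$. By hypothesis, some $u'\in P$ satisfies $\|u'\|<1$ and $\|u+y_i-u'\|<1$ for $i=1,2$. Applying $Jy_i$ gives $\langle u'-u,Jy_i\rangle>0$. Therefore $\theta(u')>\theta(u)$, a contradiction. ∎

The next proof adapts the recursion behind Ekeland's variational principle [8] to the nonsymmetric distance $\sigma_S(Ju-Ju')$. This distance ignores the correction needed to return to $S$, so no modulus of convexity or smoothness is required.

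**Lemma 3.2.** *Let $E$ be smooth, strictly convex and reflexive, and let $P\subset S$ be closed convex cones satisfying (3.1). Then $P$ is a sunny generalized nonexpansive retract of $S$.*

*Proof.* Fix $v\in S$, and write $L(u)=\varphi(v,u)$.

**Step 1:** Let $u,t\in P$. We show that for each $\varepsilon>0$ there is $u_\varepsilon\in P$ such that
$$\sigma_S(Ju-Ju_\varepsilon)\le\varepsilon\|t\|,\qquad L(u_\varepsilon)\le L(u)-2\varepsilon\langle v-u,Jt\rangle+o(\varepsilon)\quad(\varepsilon\downarrow0).\tag{3.2}$$
Put $f=Ju+\varepsilon Jt$, and let $u_\varepsilon$ minimize $\frac12\|x\|^2-\langle x,f\rangle$ over $P$. The minimum is $-\frac12\sigma_P(f)^2$, so by (3.1) the point $u_\varepsilon$ is also a minimizer over $S$. As $S$ is a convex cone,
$$\langle w,f-Ju_\varepsilon\rangle\le0\quad(w\in S),\qquad \langle u_\varepsilon,f-Ju_\varepsilon\rangle=0 .$$
The first relation gives $\sigma_S(f-Ju_\varepsilon)=0$, and hence the first inequality in (3.2). The two relations also give $\langle v,f\rangle\le\langle v,Ju_\varepsilon\rangle$ and $\|u_\varepsilon\|\le\|f\|$. Therefore
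$$L(u_\varepsilon)\le\|v\|^2-2\langle v,f\rangle+\|f\|^2 .$$
Since $\|f\|^2=\|u\|^2+2\varepsilon\langle u,Jt\rangle+o(\varepsilon)$, the second inequality in (3.2) follows.

**Step 2:** Let $\delta>0$. We find $u\in P$ with $\|u\|\le2\|v\|$ such that
$$2\langle v-u,Jt\rangle\le\delta\|t\|\quad(t\in P),\qquad 2\langle u-v,Ju\rangle\le\delta\|u\|.\tag{3.3}$$
For $x\in P$, put
$$M(x)=\{x'\in P: L(x')+\delta\,\sigma_S(Jx-Jx')\le L(x)\}.$$
Then $x\in M(x)$, and $x'\in M(x)$ implies $M(x')\subset M(x)$. Starting from $x_0=0$, choose $x_{k+1}\in M(x_k)$ with
$$L(x_{k+1})\le\inf_{M(x_k)}L+2^{-k}.$$
The numbers $L(x_k)$ decrease to some $\ell\ge0$. Also $\|x_k\|\le2\|v\|$, because $L(x_k)\le\|v\|^2$. Along a subsequence, $x_k\rightharpoonup u\in P$, $Jx_k\rightharpoonup\xi$ and $\|x_k\|\to r$.

Since $x_l\in M(x_k)$ for $l\ge k$, weak lower semicontinuity of $\sigma_S$ yields
$$\delta\,\sigma_S(Jx_k-\xi)\le L(x_k)-\ell\qquad\text{for every }k.\tag{3.4}$$
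As $x_k\in S$,
$$\|x_k\|^2-\langle x_k,\xi\rangle\le\|x_k\|\,\sigma_S(Jx_k-\xi)\to0 .$$
Thus $r^2\le\langle u,\xi\rangle$, and Lemma 2.12 gives $\xi=Ju$ and $\|u\|=r$. It follows that $L(u)=\ell$, and (3.4) says that $u\in M(x_k)$ for every $k$.

Every $x'\in M(u)$ therefore belongs to all the sets $M(x_k)$, and so $L(x')\ge\ell$. Consequently, no $x'\in P$ satisfies
$$L(x')+\delta\,\sigma_S(Ju-Jx')<L(u).$$
Apply this to $x'=u_\varepsilon$ from Step 1 and let $\varepsilon\downarrow0$. This proves the first part of (3.3). For the second part, take $x'=(1-\varepsilon)u$, for which $\sigma_S(Ju-Jx')=\varepsilon\|u\|$ and
$$L(x')=L(u)-2\varepsilon\langle u-v,Ju\rangle+\varepsilon^2\|u\|^2 .$$

**Step 3:** We pass to the limit $\delta\to0$. Let $w_n$ be the point given by Step 2 for $\delta=1/n$. Along a subsequence, $w_n\rightharpoonup u\in P$, $Jw_n\rightharpoonup\xi$ and $\|w_n\|\to r$. By (3.3),
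$$\langle v-u,Jt\rangle\le0\quad(t\in P),\qquad r^2\le\langle v,\xi\rangle .$$
Taking $t=w_n$ and passing to the limit gives $\langle v,\xi\rangle\le\langle u,\xi\rangle$. Lemma 2.12 shows that $\xi=Ju$ and $\|u\|=r$, so $\langle v-u,Ju\rangle\ge0$. Hence
$$\langle v-u,Jt-Ju\rangle\le0\qquad(t\in P).$$
Define $Rv=u$. If $v\in P$, the choice $t=v$ gives $Rv=v$ by strict monotonicity of $J$. Lemma 2.7 completes the proof. ∎

The third lemma constructs the retraction. It is a relative form of Beauzamy's theorem [2], and its last step is a compactness argument of the kind used by Bruck [5].

**Lemma 3.3.** *Let $E$ be smooth and reflexive, let $K\subset E$ be convex, and let $C\subset K$ be nonempty and weakly closed in $E$. If $C$ has the $n$-ball property in $K$ for every $n$, then $C$ is a nonexpansive retract of $K$.*

*Proof.* Fix $c_0\in C$ and a finite set $A\subset K$ containing $c_0$. For mappings $Q:A\to E$ which fix $A\cap C$, put
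$$\mathcal E(Q)=\sum_{a,b\in A}\big(\|Qa-Qb\|^2-\|a-b\|^2\big)_+^2 .$$
This is a continuous, convex and Gâteaux differentiable function of $(Qa)_{a\in A\setminus C}$. It is coercive because $Qc_0=c_0$. Let $Q$ minimize $\mathcal E$ among those mappings whose values lie in $C$.

Fix $a\in A\setminus C$, and vary only $Qa$. Then $\mathcal E$ is a nondecreasing function of the distances from $Qa$ to the points $Qb\in C$, $b\ne a$. By the ball property, any value in $K$ can be replaced by a value in $C$ without increasing these distances. Thus $Qa$ minimizes $\mathcal E$ over $K$ in this variable. In particular, the partial derivative in the direction $a-Qa$ is nonnegative.

By Gâteaux differentiability, the derivative of $\mathcal E$ at $Q$ in the direction $I-Q$ is the sum of these partial derivatives. Convexity gives $\mathcal E(Q)\le\mathcal E(I)=0$. Hence $Q:A\to C$ is nonexpansive.

Now consider
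$$\prod_{x\in K}\{u\in C:\|u-c_0\|\le\|x-c_0\|\},$$
which is compact in the product of the weak topologies. The conditions $\|Qx-Qy\|\le\|x-y\|$ for $x,y\in K$, and $Qx=x$ for $x\in C$, define closed subsets of this product. Any finitely many of them hold for a mapping constructed above, extended by the value $c_0$ outside $A$. Hence all of them hold for some $Q$. ∎

**Theorem 3.4.** *Let $K$ be a closed convex subset of a smooth, strictly convex and reflexive Banach space $E$. Let $C\subset K$ be nonempty and closed, and fix $p\in(1,\infty]$. The following are equivalent:*

- (a) *$C$ is a nonexpansive retract of $K$.*
- (b) *$C=F(T)$ for some nonexpansive $T:K\to K$.*
- (c) *$C=F(T)$ for some quasi-nonexpansive $T:K\to K$.*
- (d) *$C$ contains the $p$-centre in $K$ of every triple of its points.*
- (e) *$C$ is connected, and each point of $C$ has a neighbourhood $U$ such that $C$ contains the $p$-centre in $K$ of every triple from $C\cap U$.*
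- (f) *$C$ is convex, and $C_z$ is a sunny generalized nonexpansive retract of $K_z$ for every $z\in C$.*
- (g) *Any three closed balls of equal radius, centred at points of $C$ (not necessarily distinct), which have a common point in $K$ have a common point in $C$.*

*If $E$ is also uniformly smooth, these conditions hold if and only if $C$ is a sunny nonexpansive retract of $K$.*

*Proof.* **Step 1:** We show that (a)⇒(b)⇒(c)⇒(d). The first two implications are immediate. Assume (c), and let $c$ be the $p$-centre in $K$ of $\mathbf a\in C^3$. Then $Tc\in K$ and $d(Tc,\mathbf a)\le d(c,\mathbf a)$. Uniqueness of the centre gives $Tc=c$, so $c\in C$.

**Step 2:** We show that each of (d) and (e) implies that $C$ is convex. In particular, (d)⇒(e).

Let $a\ne b$ be points of $K$. For any $u\in K$, the point of $[a,b]$ at distance $\min\{\|u-a\|,\|b-a\|\}$ from $a$ is at least as close as $u$ to both $a$ and $b$. Hence the $p$-centre of $(a,a,b)$ lies on $[a,b]$. Since $p>1$, it is not an endpoint.

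A closed set which contains a point strictly between any two distinct points of it is convex. Thus (d) implies convexity. Under (e), take $U$ to be a closed ball. The same argument shows that $C\cap U$ is convex, and Lemma 2.10 applies.

**Step 3:** We show that (e)⇒(f). Fix $z\in C$, with its neighbourhood $U$. Let
$$a_1,a_2,a_3\in\bigcup_{\lambda>0}\lambda(C-z),\qquad w\in\bigcup_{\lambda>0}\lambda(K-z).$$
For small $h>0$, convexity gives $z+ha_i\in C\cap U$ and $z+hw\in K$. The $p$-centre $c$ of $(z+ha_i)_{i=1}^3$ in $K$ belongs to $C$. Therefore $u=(c-z)/h$ belongs to $C_z$, and
$$\rho_{C_z}(\mathbf a)\le d(u,\mathbf a)\le d(w,\mathbf a).$$
The first and last terms are Lipschitz continuous in $(w,\mathbf a)$. The inequality between them thus holds for all $\mathbf a\in C_z^3$ and $w\in K_z$. Hence $\rho_{C_z}=\rho_{K_z}$ on $C_z^3$, and Lemmas 3.1 and 3.2 give (f).

**Step 4:** We show that (f)⇒(a). The set $C$ is weakly closed, so by Lemma 3.3 it suffices to prove the $n$-ball property for every $n$. Given $x\in K$ and $y_1,\dots,y_n\in C$, let $z$ minimize
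$$G(u)=\sum_{i=1}^n\big(\|u-y_i\|^2-\|x-y_i\|^2\big)_+^2\tag{3.5}$$
over $C$. Then $\langle t,G'(z)\rangle\ge0$ for $t\in C_z$, and
$$-G'(z)=\sum_{i=1}^n\lambda_iJ(y_i-z)\qquad\text{with }\lambda_i\ge0 .$$
Let $R:K_z\to C_z$ be the retraction in (f), and put $v=x-z$. Replace $t$ by $\lambda t$ in (2.1) and let $\lambda\to\infty$. This gives $\langle v-Rv,Jt\rangle\le0$ for all $t\in C_z$. Since $y_i-z\in C_z$,
$$\langle x-z,G'(z)\rangle\ge\langle Rv,G'(z)\rangle\ge0 .$$
By convexity, $G(z)\le G(x)=0$. Thus $\|z-y_i\|\le\|x-y_i\|$ for every $i$, as required.

**Step 5:** Conditions (a)–(f) are now equivalent for every $p$, and (a) does not depend on $p$. It remains to observe that (g) is condition (d) for $p=\infty$. Indeed, three balls of equal radius which meet in $K$ all contain the $\infty$-centre of their centres. When the radius is $\rho_K(\mathbf a)$, this is their only common point in $K$.

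The final assertion follows from Lemma 2.9. ∎

The number three cannot be lowered. Every convex set has the $2$-ball property, whereas a non-Hilbert space of dimension at least three contains a plane which is not a nonexpansive retract, by Kakutani's theorem [13] and Lemma 2.11.

For $K=E$, Theorem 3.4 extends Calvert's theorem from subspaces to arbitrary closed sets.

**Corollary 3.5.** *A nonempty closed subset $C$ of a smooth, strictly convex and reflexive space $E$ is a nonexpansive retract of $E$ if and only if $C$ is convex and $J(C_z)$ is convex for every $z\in C$.*

*Proof.* If $C$ is convex, then $J(C_z)$ is closed. Indeed, let $t_n\in C_z$ and $Jt_n\to f$. Along a subsequence, $t_n\rightharpoonup t\in C_z$ and $\langle t,f\rangle=\|f\|^2$, so $f=Jt$ by Lemma 2.12. Now combine Lemma 2.8 with (a)⇔(f). ∎

Theorem 3.4 also produces a global retraction from local mappings, which need not agree where their domains overlap.

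**Corollary 3.6.** *Let $E$ and $K$ be as in Theorem 3.4, and let $C\subset K$ be nonempty, closed and connected. Suppose that each $z\in C$ has a neighbourhood $U$ and a nonexpansive mapping $T:K\cap U\to K$ with $F(T)=C\cap U$. Then $C$ is a nonexpansive retract of $K$.*

*Proof.* If $a_1,a_2,a_3\in C$ lie within $\varepsilon$ of $z$, their $\infty$-centre $c$ in $K$ lies within $2\varepsilon$ of $z$. For small $\varepsilon$, all four points belong to $U$, and $Tc=c$ as in Step 1. Thus (e) holds. ∎

Without strict convexity, nonexpansive retracts need not be convex. The next result allows such sets. It applies, for instance, to all nonempty closed subsets of a smooth finite-dimensional space.

**Theorem 3.7.** *Let $E$ be a reflexive space with a Fréchet differentiable norm. A nonempty weakly closed set $C\subset E$ is a nonexpansive retract of $E$ if and only if it has the $3$-ball property in $E$.*

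*Proof.* Necessity is clear. Assume the $3$-ball property. For $z\in C$, let $D(z)$ be the norm closure of $\{\lambda J(y-z):\lambda\ge0,\ y\in C\}$.

**Step 1:** We show that $D(z)$ is a convex cone. Let $y,y'\in C$, $\alpha,\alpha'\ge0$ and $\varepsilon>0$. The function
$$u\mapsto\|u-z\|^2+\varepsilon\alpha\|u-y\|^2+\varepsilon\alpha'\|u-y'\|^2$$
attains its minimum over $E$. By the $3$-ball property, it does so at some $b_\varepsilon\in C$. Comparison with $u=z$ shows that $b_\varepsilon\to z$ as $\varepsilon\downarrow0$. Fréchet differentiability makes $J$ norm continuous, so
$$\varepsilon^{-1}J(b_\varepsilon-z)=\alpha J(y-b_\varepsilon)+\alpha'J(y'-b_\varepsilon)\to\alpha J(y-z)+\alpha'J(y'-z).$$
The limit therefore belongs to $D(z)$.

**Step 2:** We prove the $n$-ball property. Given $x\in E$ and $y_1,\dots,y_n\in C$, let $z$ minimize the function $G$ of (3.5) over $C$. By Step 1, $f=-G'(z)$ belongs to $D(z)$.

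Suppose that $f\ne0$. Choose $y\in C\setminus\{z\}$ such that $g=J(y-z)/\|y-z\|$ is within $\frac12$ of $f/\|f\|$. For $0<h<\|y-z\|$, the ball property gives $z_h\in C$ with
$$\|z_h-z\|\le h,\qquad\|y-z_h\|\le\|y-z\|-h .$$
Then $\langle z_h-z,g\rangle\ge h$, and so $\langle z_h-z,f\rangle\ge h\|f\|/2$. As $G$ is Fréchet differentiable, $G(z_h)<G(z)$ for small $h$, a contradiction.

Hence $G'(z)=0$ and $G(z)\le G(x)=0$. Lemma 3.3 completes the proof. ∎

It remains to examine the assumption of smoothness. In any two-dimensional space, every nonempty closed convex set is a nonexpansive retract [14]. A converse must therefore allow $E$ to be enlarged, and it is enough to pass to $L_2([0,1];E)$.

**Theorem 3.8.** *Let $E$ be a Banach space which is not smooth, and let $m\ge2$. Then $L_2([0,1];E)$ contains finite-dimensional subspaces $C\subset K$ such that $C$ has the $m$-ball property in $K$ but not the $(m+1)$-ball property. In particular, $C$ is not a nonexpansive retract of $K$.*

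*Proof.* Write $|\cdot|$ for the Euclidean norm, $\mathbb E$ for integration over $[0,1]$, and $N'(a;b)$ for the one-sided derivative of a convex function $N$ at $a$ in the direction $b$.

Put $N=\frac12\|\cdot\|^2$. Since $E$ is not smooth, there are $e,v\in E$ with $\|e\|=1$ and
$$\beta:=N'(e;v)+N'(e;-v)>0 .$$
Identify the plane spanned by $e$ and $v$ with $\mathbb R^2$. On this plane, $N$ has a gradient $j$ almost everywhere, and $j$ is odd and of linear growth. It is not almost everywhere equal to a polynomial, since otherwise $N$ would be continuously differentiable on the plane. Let $j=\sum_kH_k$ be its Hermite expansion for the standard Gaussian measure, where $H_k:\mathbb R^2\to\mathbb R^2$ is the component of degree $k$. Then $H_k\ne0$ for infinitely many odd $k$.

**Step 1:** We choose an auxiliary function on $\mathbb R^m$. Let $e_0,\dots,e_m\in\mathbb R^m$ be unit vectors with $e_i\cdot e_l=-1/m$ for $i\ne l$. Their sum is zero, and any $m$ of them are linearly independent. For $|y|=1$, put
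$$g_k(y)=\sum_{i=0}^m(y\cdot e_i)^k,\qquad g_k^+(y)=\sum_{i=0}^m(y\cdot e_i)_+^k,$$
and extend both functions to $\mathbb R^m$ so that they are positively homogeneous of degree one.

Let $\Sigma$ be the compact set of tuples $(y_1,\dots,y_m)$ of vectors in $\mathbb R^m$ with $\sum y_l=0$ and $\sum|y_l|=1$. The continuous functions $\Psi_k=\sum_lg_k^+(y_l)$ on $\Sigma$ decrease as $k\to\infty$. Their limit is the total length of those $y_l$ which are positive multiples of some $e_i$. By linear independence, this limit is less than $1$.

The increasing open sets $\{\Psi_k<1-1/k\}$ thus cover $\Sigma$, and one of them equals $\Sigma$. Hence there is $\kappa\in(0,1)$ such that $\Psi_k\le\kappa$ on $\Sigma$ for all large $k$. For odd $k$, the function $g_k$ is odd, $g_k\le g_k^+$, and $g_k(e_i)=1-m^{1-k}$. We can therefore fix an odd $k$ with $H_k\ne0$ such that $g=g_k$ satisfies
$$g(e_i)>\kappa\quad(0\le i\le m),\qquad\Big|\sum_{l=1}^mg(y_l)\Big|\le\kappa\sum_{l=1}^m|y_l|\quad\text{whenever }\sum_{l=1}^my_l=0 .\tag{3.6}$$

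**Step 2:** We construct $C$ and $K$. Let $\gamma_1,\dots,\gamma_m$ be independent standard Gaussian vectors in $\mathbb R^2\subset E$, defined on $[0,1]$. For $y=(y^1,\dots,y^m)$, put $\Gamma_y=\sum_iy^i\gamma_i$, and let $\eta_y$ be the first coordinate of $\Gamma_y$.

For unit vectors $y,y'$, Mehler's formula (see [12]) states that
$$\mathbb E[H_k(\Gamma_{y'})\mid\Gamma_y]=(y\cdot y')^kH_k(\Gamma_y).$$
Consequently, $\zeta=\sum_{i=0}^mH_k(\Gamma_{e_i})/\mathbb E|H_k(\gamma_1)|^2$ satisfies
$$\mathbb E[j(\Gamma_y)\cdot\zeta]=g(y)\qquad(y\ne0).$$
Put $\tau=\kappa\sqrt{2\pi}/\beta$. Since $\eta_y$ is a centred Gaussian variable of variance $|y|^2$,
$$\mathbb E\,N'(\eta_ye;\,s\tau v)=\kappa|s||y|\qquad(s\in\mathbb R).$$

The space $Z=L_2([0,1];E)\oplus_2L_2([0,1];E)$ is linearly isometric to $L_2([0,1];E)$. In $Z$, define
$$Vy=(\Gamma_y,\eta_ye),\qquad x_0=(-\zeta,\tau v),\qquad C=V(\mathbb R^m),\qquad K=C+\mathbb Rx_0 .$$
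Then $\|Vy\|^2=c|y|^2$ for a constant $c>0$. For $\mathcal N=\frac12\|\cdot\|_Z^2$, differentiation under the integral gives
$$\mathcal N'(Vy;\,Vw+sx_0)=c\,y\cdot w-s\,g(y)+\kappa|s||y|.\tag{3.7}$$
Here the derivatives in the directions $Vw$ and $sx_0$ may be added. In the first component, the restriction of $N$ to the plane is almost surely differentiable at $\Gamma_y$. In the second, every subgradient of $N$ at $\alpha e$ takes the same value $\alpha$ on $e$.

**Step 3:** We verify the $m$-ball property. Let $a_1,\dots,a_m\in\mathbb R^m$ and $x=Vw+sx_0\in K$. Choose $u\in\mathbb R^m$ to minimize $\sum_l\lambda_l(u)^2$, where
$$\lambda_l(u)=\big(\|Vu-Va_l\|^2-\|x-Va_l\|^2\big)_+ .$$
Write $\lambda_l=\lambda_l(u)$ and $y_l=\lambda_l(u-a_l)$. Stationarity gives $\sum_ly_l=0$. By convexity, (3.7) and (3.6),
$$-\frac12\sum_l\lambda_l^2=\sum_l\lambda_l\big(\mathcal N(x-Va_l)-\mathcal N(Vu-Va_l)\big)\ge\sum_l\big(\kappa|s||y_l|-s\,g(y_l)\big)\ge0 .$$
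Thus every $\lambda_l$ is zero, so $Vu$ is at least as close as $x$ to each $Va_l$.

**Step 4:** We show that the $(m+1)$-ball property fails. By (3.6) and (3.7), $\mathcal N'(Ve_i;x_0)<0$. Hence $\|sx_0+Ve_i\|^2<c$ for all $i$ and small $s>0$. No point $Vu$ of $C$ satisfies these $m+1$ inequalities, because the average of $\|Vu+Ve_i\|^2$ over $i$ is $c(1+|u|^2)$. ∎

**Corollary 3.9.** *Let $E$ be strictly convex and reflexive. Conditions (a) and (g) of Theorem 3.4 are equivalent for all closed convex $K\subset L_2([0,1];E)$ and all nonempty closed $C\subset K$ if and only if $E$ is smooth.*

*Proof.* Smoothness, strict convexity and reflexivity pass from $E$ to $L_2([0,1];E)$. Apply Theorem 3.4 if $E$ is smooth, and Theorem 3.8 with $m=3$ if it is not. ∎

Smoothness is also needed in Lemma 3.3. Without it, even a test which uses all balls at once can fail.

**Example 3.10.** *There is a strictly convex four-dimensional space with a plane $C$ which is the range of a quasi-nonexpansive retraction but is not a nonexpansive retract.*

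For $f=(\cos\theta,\sin\theta)$, put $q(f)=\cos4\theta$. Write $w\wedge f=\det(w,f)$. For unit vectors, $|q(f)-q(f')|\le4|f\wedge f'|$. On $\mathbb R^2\times\mathbb R^2$, define
$$\nu(y,w)=\max_{|f|=1}\big\{(y+q(f)w)\cdot f+4|w\wedge f|\big\},\qquad\|(y,w)\|^2=\tfrac12\big(\nu(y,w)^2+|y|^2+|w|^2\big).$$
Since $q$ is even, $\nu$ is a seminorm. Thus $\|\cdot\|$ is a strictly convex norm, and $\|(y,0)\|=|y|$. Let $C=\mathbb R^2\times\{0\}$.

Put $\ell(w)=q(w/|w|)w$ and $\ell(0)=0$. The estimate for $q$ gives $\nu(y,w)\ge|y+\ell(w)|$, and hence $\|(y,w)\|\ge|y+\frac12\ell(w)|$. Replacing $y$ by $y-a$ shows that
$$T(y,w)=\big(y+\tfrac12\ell(w),\,0\big)$$
is a quasi-nonexpansive retraction onto $C$. In particular, any family of balls centred in $C$ which has a common point has one in $C$.

If $C$ were a nonexpansive retract, Lemma 2.11 would give a linear projection $(y,w)\mapsto(y+Bw,0)$ of norm one. For $|w|=1$, the estimate for $q$ and the Cauchy–Schwarz inequality give $\nu(w,sw)^2\le(1+sq(w))^2+64s^2$. Therefore
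$$1+2s\,Bw\cdot w\le\|(w,sw)\|^2\le1+sq(w)+O(s^2).$$
Using both signs of $s$, we obtain $q(w)=2Bw\cdot w$. This is impossible, since $\cos4\theta$ is not the restriction of a quadratic form to the unit circle.

## 4. Conclusion

In a smooth, strictly convex and reflexive Banach space, two balls decide whether a nonempty closed subset of a closed convex set $K$ is convex. Three balls decide whether it is a nonexpansive retract of $K$, or equivalently the fixed point set of a nonexpansive self-mapping of $K$. The nonexpansive retracts are exactly the nonempty closed convex subsets whose tangent cones are sunny generalized nonexpansive retracts of the tangent cones of $K$. In the uniformly convex and uniformly smooth spaces used for hybrid algorithms, the three-ball condition is therefore necessary and sufficient for a sunny nonexpansive retraction onto a nonempty closed solution set to exist. Smoothness cannot be omitted. The case of a general $K$ in a smooth space which is not strictly convex is not settled here.
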